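# LIAPUNOV FUNCTIONS FOR CASCADES OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Hirsch's theorem that a cascade inherits a $C^1$ strict Liapunov function from its components. The function is given by a formula, and its verification needs only compactness and calculus.

## Cascades

When one net drives a second and receives nothing back, their joint activations obey a system

$$\dot x=F(x),\qquad \dot y=G(x,y),\qquad z=(x,y)\in\mathbf R^m\times\mathbf R^n, \tag{1}$$

called a *cascade*. We take $F$ and $G$ to be $C^1$, so that the flow $\varphi_t(z)$ is $C^1$ in $(t,z)$. The derivative of a function $L$ along the flow is written $\dot L$.

A *strict Liapunov function* is a continuous function that decreases strictly along each nonconstant trajectory. It is constant on every omega limit set, so all omega limit points are equilibria. The main result of Hirsch [1, Theorem 3] produces such a function for (1) from a function $V(x)$ for the driving net and a function $U(x,y)$ for the driven one.

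The function proposed in [1] is $V+\delta\rho(x)U$, where $\delta>0$ is small and the cutoff $\rho$ equals 1 near the equilibria of $F$. The computation of its derivative there omits the term $\delta\rho\,\nabla_xU\cdot F$, which can dominate. For example, let

$$\dot x=-x,\qquad \dot y=x-y,\qquad V=x^4,\qquad U=(y-x)^2 .$$

All the hypotheses of [1] hold. Yet on the line $y=3x/2$ the derivative of $V+\delta U$ is $-4x^4+\delta x^2/2$, which is positive for small $x\ne0$ however $\delta$ is chosen. Using $U(0,y)$ instead of $U$ only moves the failure to the line $y=x/2$.

The theorem can be recovered from Conley's theory [2]. One uses $V$ and $U$, together with the theorem that a compact chain recurrent set is chain recurrent for the restricted flow, to show that only equilibria are chain recurrent. One then invokes the existence of smooth complete Liapunov functions [3, 4]. That route even gives a $C^\infty$ function, but it leaves the construction to substantial general theorems. The proof below uses no chain recurrence, attractor–repeller pairs, smoothing or linearization.

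Several of its ingredients are old. Rescaling the Liapunov functions of the components before adding them is the method of Sontag and Teel [5]. Malisoff and Mazenc [6] make a weak Liapunov function strict by means of an auxiliary function, following Matrosov. Both papers concern a single globally stable equilibrium; input-to-state stability of cascades with several invariant sets is treated by Forni and Angeli [7]. Averaging over unit time to pass from a map to a flow appears in Patrão [8], integration along forward trajectories goes back to Massera [9], and the trapping argument is standard for dissipative systems [10]. What we add is a choice of rescaling, formula (3), which handles all equilibria at once.

## Cascades with Liapunov functions

The standing assumptions of [1] are that equilibria are hyperbolic and that all trajectories are attracted to a bounded set. Hyperbolicity serves here only to make the equilibria finite in number, so we assume less:

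*Every forward trajectory of (1) exists for all time and approaches one fixed bounded set, and the set $E$ of equilibria of (1) is finite.*

The following statement contains [1, Theorem 3], where the condition on $U(p,\cdot)$ is imposed for every $p\in\mathbf R^m$.

**Theorem 1** Let $V(x)$ be a $C^1$ strict Liapunov function for $F$. Let $U(x,y)$ be a $C^1$ function such that $U(p,\cdot)$ is a strict Liapunov function for $G(p,\cdot)$ whenever $F(p)=0$. Then there is a $C^1$ function $L$ on $\mathbf R^m\times\mathbf R^n$ with $\dot L<0$ at every point outside $E$.

**Proof** We first trap the trajectories. Let $B$ be an open ball in which every trajectory eventually stays. The open sets $\varphi_t^{-1}(B)$, $t\ge1$, cover $\bar B$, so those with $1\le t\le\tau$ already do, for some $\tau$. A trajectory starting in $B$ therefore keeps returning to $B$ after times between 1 and $\tau$, and never leaves the compact set $\varphi_{[0,\tau]}(\bar B)$. Choose $r$ so that $|z|\le r$ on this set, and let $N$ be the ball $|z|\le r+1$.

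Next we find a function that drops in unit time from every point of $N\setminus E$. Regard $V$ as a function of $z$, and put $z^+=\varphi_1(z)$ and $v(z)=V(z)-V(z^+)\ge0$. If $v(z)=0$, then $x$ is an equilibrium of $F$ and $y$ follows $G(x,\cdot)$. Hence

$$v(z)=0\ \text{ and }\ U(z^+)\ge U(z)\quad\Longrightarrow\quad z\in E. \tag{2}$$

Fix $M>0$ exceeding $U(z^+)-U(z)$ for all $z\in N$. Define a compact plane set $S$, and a $C^1$ function $\theta$ on $\mathbf R$ with $\theta(0)=0$, by

$$S=\{(s,v(z)) : z\in N,\ U(z)\le s\le U(z^+)\},\qquad \theta'(s)=\frac{\operatorname{dist}((s,0),S)}{M}. \tag{3}$$

(If $S$ is empty, take $\theta'=1$.) By (2), $\theta'$ can vanish only on the finite set $U(E)$, so $\theta$ is strictly increasing. Set $f=V+\theta\circ U$ and

$$g(z)=f(z^+)-f(z)=-v(z)+\theta(U(z^+))-\theta(U(z)).$$

Then $g<0$ on $N\setminus E$. This is clear if $U(z^+)<U(z)$. Otherwise $v(z)>0$ by (2), and (3) gives $\theta'\le v(z)/M$ on the interval $[U(z),U(z^+)]$. That interval is shorter than $M$, so $\theta$ gains less than $v(z)$ across it.

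Finally let $h(z)=\max(0,|z|-r)^2\,e^{g(z)}$, a $C^1$ function, and define

$$L(z)=\int_0^1 f(\varphi_t z)\,dt+\int_0^\infty h(\varphi_t z)\,dt .$$

Each point has a neighborhood that some $\varphi_T$ carries into $B$. On that neighborhood the second integrand vanishes for $t\ge T$, so $L$ is $C^1$. Replacing $z$ by $\varphi_s z$ shifts both intervals of integration by $s$, and therefore

$$\dot L=g-h .$$

On $N\setminus E$ we have $g<0\le h$, and outside $N$ we have $g<e^g\le h$. QED

In particular every trajectory of (1) converges, since it is bounded and its limit set is a connected subset of $E$.

Repeated use of Theorem 1 gives Hirsch's extension [1, Theorem 4] of the Cohen–Grossberg theorem [11] to block triangular weights.

**Theorem 2** Suppose that the net

$$\dot z_i=a_i(z_i)\Big[b_i(z_i)-\sum_k c_{ik}d_k(z_k)\Big]$$

satisfies the standing assumptions, where $a_i,b_i,d_i$ are $C^1$, $a_i>0$ and $d_i'>0$. If $[c_{ik}]$ is block triangular with symmetric diagonal blocks, then the net has a $C^1$ strict Liapunov function.

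**Proof** Order the units so that the matrix is lower block triangular, and use induction on the number of blocks. Let $y$ consist of the activations in the last block and $x$ of the others. The net then has the form (1), with

$$G_i=a_i(y_i)R_i,\qquad R_i=b_i(y_i)-\sum_k c_{ik}d_k(y_k)-I_i(x).$$

Here the indices run over the last block, and the $C^1$ function $I_i$ collects the terms from earlier blocks. The Cohen–Grossberg function

$$U=-\sum_i\int_0^{y_i}b_i(s)d_i'(s)\,ds+\frac12\sum_{i,k}c_{ik}d_i(y_i)d_k(y_k)+\sum_i I_i(x)d_i(y_i)$$

is $C^1$. Symmetry of the block gives $\nabla_yU\cdot G=-\sum_i a_id_i'R_i^2$, which is negative unless $G=0$. This settles the case of one block.

For more blocks we check that $F$ inherits the standing assumptions. Its trajectories approach the projection of the bounded attracting set. If $F(p)=0$, a forward trajectory in $\{p\}\times\mathbf R^n$ has a limit point, which is an equilibrium because $U(p,\cdot)$ is strict. So the equilibria of $F$ are projections of points of $E$, and are finite in number. Induction now supplies $V$, and Theorem 1 applies. QED

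The assumption about attraction cannot simply be deleted from Theorem 1. Let $e=(1,0)$. Take a smooth curve $\gamma:\mathbf R\to\mathbf R^2$ which, for $k=1,2,\dots$ in turn, runs from $-ke$ to $ke$ with velocity $e$ and then travels to $-(k+1)e$ without entering the open disk of radius $k$. Let $\beta$ be a smooth function of compact support on $\mathbf R^2$ with $\beta(0)=1$. Put $U=-e\cdot y$ for $x\le0$, and for $x>0$ put

$$U(x,y)=-e\cdot y-\beta(y-\gamma(t))\,(\gamma'(t)-e)\cdot(y-\gamma(t)),\qquad t=-\log x .$$

On any bounded set of $y$ the last term vanishes for all small $x$, so $U$ is smooth. With $F=-x$, $V=x^2$ and $G=-\nabla_yU$, the conditions on $V$ and $U$ hold. The only equilibrium of $F$ is hyperbolic, and the cascade has no equilibria because $G(0,y)=e$. But $(\exp(-t),\gamma(t))$ is a trajectory having the origin as an omega limit point, so the cascade has no strict Liapunov function.

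## References

[1] M. W. Hirsch, "Convergence in cascades of neural networks," *Proc. International Joint Conference on Neural Networks*, 1989.

[2] C. Conley, *Isolated Invariant Sets and the Morse Index*. Providence: American Mathematical Society, 1978.

[3] A. Fathi and P. Pageault, "Smoothing Lyapunov functions," *Trans. Amer. Math. Soc.*, vol. 371, pp. 1677–1700, 2019.

[4] S. Hafstein and S. Suhr, "Smooth complete Lyapunov functions for ODEs," *J. Math. Anal. Appl.*, vol. 499, 125003, 2021.

[5] E. D. Sontag and A. R. Teel, "Changing supply functions in input/state stable systems," *IEEE Trans. Automatic Control*, vol. 40, pp. 1476–1478, 1995.

[6] M. Malisoff and F. Mazenc, "Constructions of strict Lyapunov functions for discrete time and hybrid time-varying systems," arXiv:math/0610210.

[7] P. Forni and D. Angeli, "Input-to-state stability for cascade systems with multiple invariant sets," *Systems & Control Letters*, vol. 98, 2016.

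[8] M. Patrão, "Existence of complete Lyapunov functions for semiflows on separable metric spaces," *Far East J. Dynamical Systems*, vol. 17, pp. 49–54, 2011.

[9] J. L. Massera, "On Liapounoff's conditions of stability," *Annals of Mathematics*, vol. 50, pp. 705–721, 1949.

[10] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*. Providence: American Mathematical Society, 1988.

[11] M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Systems, Man and Cybernetics*, vol. SMC-13, pp. 815–826, 1983.
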